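\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Active Fault Isolation with Arbitrarily Small Interference: Decidability and Polynomial Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supervisor that acts only after a fault has been detected leaves normal operation untouched, but it cannot handle a fault that shows only under test. We determine when faults can be isolated with arbitrarily small interference instead. The system is finite and live, has no unobservable cycle, and suffers at most one type of fault in each run. A single supervisor may force and disable events. Its interference is the worst-case long-run average, over fault-free runs, of a nonnegative cost that it need not be able to observe. We prove a dichotomy. Either the interference of all isolating supervisors is bounded away from zero, or every interference level $\eps>0$ is achieved with isolation delay and memory polynomial in $1/\eps$. Deciding between the two cases is EXPTIME-complete, although it is undecidable whether a finite-state supervisor can stay below a fixed positive level. The degree of the polynomial depends on the system, and every positive integer occurs. The same method decides, in exponential time, the zero-threshold problem for liminf mean-payoff games with partial observation and nonpositive weights.
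\end{abstract}

\section{Introduction}

Fault diagnosis of a discrete event system consists of inferring from observed events that a fault has occurred and to which type it belongs \cite{Sampath95}. When observation alone is insufficient, a supervisor can steer the system so that its faults become visible. This is active diagnosis \cite{Sampath98,Yin16}. The existence of such a supervisor is an EXPTIME-complete problem \cite{Haar17}.

Control has a price, because it also acts on a system that is working correctly. Cao, Shu and Lin \cite{Cao23} avoid this price altogether. Their supervisor combines forcing with disablement, but it stays idle until a fault is certain. They observe that this rule excludes every system that is not already diagnosable \cite[Proposition 1]{Cao23}. Standby lamps, valves and backup generators are typical of the excluded systems, since their faults remain silent until somebody tests them.

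This leads to the question studied here: \emph{can all faults be isolated while normal operation is disturbed as little as we wish, and what delay does that require?} Testing rarely is not always the answer. A test may have lasting effects. Moreover, the loss caused by a control action depends on the true state, so the supervisor may learn only much later, or never, how much it has paid.

Existing methods do not answer the question. Costs that the decision maker can see, such as sensor costs, lead to ordinary mean-payoff games \cite{Cassez10}. Hidden costs lead to mean-payoff games with partial observation, whose threshold problems are undecidable \cite{Degorre10,Hunter18}. Decidability has been recovered by making the weights visible \cite{Degorre10}, restricting the cycle structure \cite{Hunter18}, or averaging over a fixed window \cite{Hunter15}. When there are no observations to react to, the problem concerns max-plus automata. There the optimal average is uncomputable but approximable \cite{Daviaud17,Colcombet16}. The closest result to ours is that of Colcombet, Daviaud and Zuleger \cite{Colcombet14}. For nonnegative weights, they show that the longest word of value at most $M$, if finite for all $M$, has length $\Theta(M^\alpha)$ for a computable rational $\alpha$. Their theorem has one player, whereas a supervisor must respond to observations chosen by the system. For probabilistic systems, a different way to protect normal behavior is studied in \cite{Bertrand14}. Forcing under partial observation is studied for language specifications in \cite{Tong26}.

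We work with one supervisor, finite systems satisfying the three assumptions of \cite{Cao23}, and arbitrary nonnegative costs. The contributions are as follows. 1) We prove that arbitrarily small interference is decidable and EXPTIME-complete. It is therefore no harder than active diagnosis without costs. 2) Whenever it is possible at all, even with infinite memory and unbounded delay, interference $\eps$ is achieved with delay and memory polynomial in $1/\eps$. 3) The least delay can be $\Theta(\eps^{-d})$ for any positive integer $d$, and $d$ is not polynomially bounded in the size of the system. 4) The mean-payoff problem shown undecidable in \cite[Theorem 1]{Hunter18} is decidable in exponential time when all weights are nonpositive.

Three classical ideas enter the proofs. We use breakpoints \cite{Miyano84}, as in \cite{Haar17}, to enforce isolation. We record hidden costs on survivor paths, as in the Viterbi algorithm \cite{Forney73}. Our induction on images of maps is in the spirit of the semigroup arguments behind factorization forests \cite{Simon90}. The main new step is Theorem \ref{th:game}, which separates linear from superlinear time in a two-player game with unbounded counters.

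Section \ref{sec:back} fixes the model, and Section \ref{sec:iso} treats isolation without costs. Section \ref{sec:prob} states the problem. Section \ref{sec:token} translates hidden costs into token games. Section \ref{sec:sol} solves these games and then the problem. Section \ref{sec:app} gives applications and lower bounds, and Section \ref{sec:conc} concludes.

\section{Background}\label{sec:back}

The system is a finite accessible deterministic automaton $G=(Q,\Sigma,\delta,q_0)$. Its observable, unobservable, controllable and forcible events form the sets $\Sigma_o$, $\Sigma_{uo}$, $\Sigma_c$ and $\Sigma_{en}$. Fault events are unobservable and are divided into types. We keep the assumptions of \cite{Cao23}.
\begin{enumerate}
\item[A1.] Some event is defined at every state.
\item[A2.] No cycle consists only of unobservable events.
\item[A3.] No string of $G$ contains faults of two types.
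\end{enumerate}
After composition with a label automaton, each state records whether a fault has occurred and of which type. Let $Q_N$ be the set of fault-free states, and let $n=|Q|$.

A \emph{decision} is a pair $\gamma=\langle\gamma_e,\gamma_d\rangle$ in
\[
\Upsilon=(\Sigma_{en}\cup\{\sim\})\times 2^{\Sigma_c}.
\]
It forces $\gamma_e$, unless $\gamma_e={\sim}$, and disables $\gamma_d$. A \emph{period} is a string in $\Sigma_{uo}^*\Sigma_o$. By A2, a period of $G$ has at most $n$ events. A period or an unobservable string \emph{obeys} $\gamma$ in the following cases:
\begin{itemize}
\item it is empty;
\item $\gamma_e={\sim}$ and none of its events is in $\gamma_d$;
\item its first event is $\gamma_e$ and none of its later events is in $\gamma_d$.
\end{itemize}
A \emph{supervisor} is a map $S:\Sigma_o^*\to\Upsilon$. A string of $G$ belongs to the closed loop $S/G$ if each of its periods, and its unobservable tail, obeys the decision issued for the preceding observation. These are the control mechanisms of \cite{Cao23}, now available from the start. A \emph{run} is an infinite string all of whose prefixes are in the closed loop.

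An \emph{estimate} is a nonempty subset of $Q$. The initial estimate is $x_0=\{q_0\}$. Decision $\gamma$ and observation $\sigma$ update a set $x\subseteq Q$ to
\[
x\cdot(\gamma,\sigma)=\{\delta(q,u\sigma):q\in x,\ u\in\Sigma_{uo}^*,\ u\sigma\text{ obeys }\gamma\}.
\]

\begin{definition}
A decision $\gamma$ is \emph{admissible} at $x$ if the following holds. Whenever $q\in x$, $u\in\Sigma_{uo}^*$ obeys $\gamma$ and $\delta(q,u)$ is defined, there is an event $\sigma$ such that $u\sigma$ obeys $\gamma$ and $\delta(q,u\sigma)$ is defined. A supervisor is admissible if each decision that it issues in the closed loop is admissible at the current estimate.
\end{definition}

Thus a forced event must be possible, and the closed loop must be live.

\section{Isolatability and checks}\label{sec:iso}

An estimate is \emph{pure} if all of its states are faulty with the same type. By A3, every successor of a pure estimate is pure.

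\begin{definition}
An admissible supervisor is \emph{valid} if the estimate eventually becomes pure along every run that contains a fault. It has \emph{delay} at most $D$ if the estimate is pure after every closed-loop string with at least $D$ events following a fault.
\end{definition}

Finite delay is isolatability in the sense of \cite{Cao23}. Validity is weaker, and our impossibility results will hold for all valid supervisors.

A \emph{check} started at $x$ follows two sets under the update rule: the estimate, and a set $z$ that is initially $x\setminus Q_N$. The check is \emph{complete} when, after at least one period, $z$ is empty or the estimate is pure. If a fault preceded the check, then $z$ contains the true state, so completion isolates the fault.

Let $W$ be a set of estimates. We say that $x\in W$ \emph{passes in $W$} if a supervisor can guarantee completion of a check from $x$, using admissible decisions and keeping the estimate in $W$. This is a reachability game on at most $4^n$ pairs of sets. It can be solved in exponential time. If $x$ passes, a finite-state strategy completes the check within $D_0=4^n+1$ periods.

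\begin{lemma}\label{lem:check}
Let $S$ be valid, and let $W$ contain all estimates reached under $S$. Then every estimate reached under $S$ passes in $W$.
\end{lemma}
\begin{IEEEproof}
Fix an observation that leads to $x$ and continue with $S$. Suppose that some infinite continuation never completes the check. Then $z$ is always nonempty, so K\"onig's lemma gives an infinite path with this observation from a faulty state of $x$. Precede it by a closed-loop string that leads to that state with the fixed observation. The result is a faulty run whose estimate is never pure, contrary to validity.
\end{IEEEproof}

\section{Problem statement}\label{sec:prob}

Let $c(q,\gamma,\sigma)\in\mathbb{Q}_{\ge0}$ be the loss of performance when event $\sigma$ occurs at state $q$ under decision $\gamma$. The supervisor does not observe this cost. For complexity statements, $c$ is given by a Boolean circuit or by a list of its nonzero values. Fix $c_{\min},c_{\max}>0$ such that all nonzero costs lie in $[c_{\min},c_{\max}]$. A period is \emph{costly} if its total cost is positive.

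\begin{definition}
The \emph{interference} of a supervisor $S$ is
\[
\rho(S)=\sup\ \limsup_{t\to\infty}\frac{c_1+\cdots+c_t}{t}.
\]
Here the supremum is over the fault-free runs of $S/G$, $c_i$ is the cost of the $i$th event, and an empty supremum is $0$.
\end{definition}

\emph{\textbf{Vanishing interference problem} (VIP).} Given $G$ and $c$, decide whether for every $\eps>0$ there is a valid supervisor $S$ with $\rho(S)\le\eps$.

The supervisors of \cite{Cao23} issue $\langle\sim,\emptyset\rangle$ whenever the estimate meets $Q_N$. If this decision is free of cost, every solvable instance of their problem is a positive instance of VIP. The converse fails.

\begin{example}
An office has two emergency lamps, each with its own fault type. A round has four events. First, an unobservable event either does nothing or causes the first lamp failure. Then a clock ticks. Next comes one of three observable, forcible commands: pass, test the left lamp, or test the right lamp. Finally a sensor reports light exactly when a working lamp was tested.

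The system may pass forever, so it is not diagnosable and the problem of \cite{Cao23} has no solution. Suppose that only forced tests have a cost. Testing both lamps once every $K$ rounds then gives interference $O(1/K)$ and delay $O(K)$, so the answer to VIP is yes.

Now suppose that any test may also put a lamp driver, unnoticed and permanently, into a mode that costs $1$ per round. Every valid supervisor must let a test occur. The answer becomes no, however rare the tests are.
\end{example}

One may wish to strengthen admissibility, for instance to avoid unsafe states or to keep a fault-free continuation available. The dichotomy and the algorithm below remain correct for any stronger condition on $(x,\gamma)$ that can be tested in exponential time.

\section{Token games}\label{sec:token}

We represent hidden costs by tokens in a game of perfect information.

\begin{definition}
A \emph{token game} $\cG$ has a finite set of positions, some of which may be terminal. Position $v$ has a set $J(v)$ of at most $m$ \emph{slots}, where $m\ge1$. A nonterminal position has a finite nonempty set of \emph{moves}. A move is a nonempty set of \emph{edges} $(v,\varphi,b,v')$, where $\varphi$ is a partial map from $J(v)$ to $J(v')$ and $b\subseteq J(v')$.

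In one step, player Min selects a move and player Max selects one of its edges. The tokens in each slot $i$ go to $\varphi(i)$, or are deleted if $\varphi(i)$ is undefined. One new token is then created in each slot of $b$. A play starts without tokens and stops only at a terminal position.
\end{definition}

A \emph{target} $\cT$ is a set of pairs $(v,F)$, with $F\subseteq J(v)$, that is closed under enlarging $F$. A \emph{hit at level $M$} occurs when $(v,F)\in\cT$, where $v$ is the current position and $F$ is the set of slots holding at least $M$ tokens. Levels are positive integers, and a hit at time $0$ counts. The \emph{density} of an infinite play is $\limsup_t a_t/t$, where $a_t$ counts the tokens that are created in the first $t$ steps and never deleted. A finite prefix does not affect the density.

Let $W$ be a set of estimates all of which pass in $W$. Let $\Upsilon_W(x)$ consist of the decisions admissible at $x$ whose successor estimates all lie in $W$. This set is nonempty for $x\in W$. We construct a token game $\cG_W$ without terminal positions.

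\emph{Positions.} A position is a pair $(x,\cL)$ with $x\in W$. Here $\cL$ is a family of nonempty subsets of $x\cap Q_N$ that contains all singletons, and any two of its members are nested or disjoint. The slots are the members of $\cL$, so we can take $m=2n$. Write $v(x)$ for the position in which $\cL$ contains only the singletons.

\emph{Moves.} Min chooses $\gamma\in\Upsilon_W(x)$. Max chooses $\sigma\in\Sigma_o$ such that $x'=x\cdot(\gamma,\sigma)$ is nonempty. For each $q'\in x'\cap Q_N$, he also selects a state $\pi(q')\in x\cap Q_N$ and a period from $\pi(q')$ to $q'$ that obeys $\gamma$ and ends with $\sigma$.

\emph{Edges.} Put $\varphi(L)=\pi^{-1}(L)$ if this set is nonempty, and leave $\varphi(L)$ undefined otherwise. The next family consists of these sets and all singletons of $x'\cap Q_N$. A token is created in $\{q'\}$ exactly when the period selected for $q'$ is costly.

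\emph{Target.} The target consists of all pairs $(v,F)$ with $F\neq\emptyset$.

The game $\cG_W$ can be built in exponential time. Along a play, the selected periods form a forest with at most $n$ nodes on each level. Each current fault-free state has a unique path from a root. By induction on time, the tokens have the following meaning. Each stands for one costly period of the forest, and its slot is the set of current states whose paths use that period. It is deleted when this set becomes empty.

\begin{proposition}\label{pr:min}
Suppose that Min can prevent a hit at level $M$ for $T$ steps from $v(x)$. Then a supervisor started at $x$ can keep the estimate in $W$ for $T$ periods so that every fault-free string has at most $mM$ costly periods in that time. For fixed $G$, it has $O(M^mT)$ states. Both testing the hypothesis and constructing the supervisor take time polynomial in $M$ and $T$.
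\end{proposition}
\begin{IEEEproof}
Preventing a hit is a safety game on triples consisting of a position, a vector of token counts below $M$, and a time up to $T$. Backward induction solves it and gives a strategy that depends only on the triple.

The supervisor follows this strategy and supplies the choices of Max itself. Let $a(q)$ be the number of tokens in slots containing $q$. After observing $\sigma$, it selects for each $q'$ a predecessor and a period that maximize the new value $a(q')$. By induction, $a(q)$ is the largest number of costly periods on a closed-loop string from $x$ to $q$ with the given observation. There is no hit, so $a(q)\le mM$.
\end{IEEEproof}

\begin{proposition}\label{pr:max}
Let $S$ be an admissible supervisor whose estimates stay in $W$, and let $x$ be reached under $S$. If Max can force density at least $1/C$ from $v(x)$, then $\rho(S)\ge c_{\min}/(Cn^2)$.
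\end{proposition}
\begin{IEEEproof}
The continuation of $S$ after an observation leading to $x$ is a strategy for Min. Play it against the strategy of Max. By K\"onig's lemma, every token that is never deleted stands for a period on an infinite branch of the forest. There are at most $n$ infinite branches. On one of them, the costly periods therefore have upper density at least $1/(Cn)$. Precede this branch by a closed-loop string that reaches its root with the chosen observation. We obtain a fault-free run of $S/G$. Each period has at most $n$ events, which gives the bound.
\end{IEEEproof}

\section{Solutions}\label{sec:sol}

\subsection{Solving token games}

\begin{theorem}\label{th:game}
For every token game and target, there are constants $C\ge1$ and $0<\beta\le1$ and a partition of the positions into \emph{fast} and \emph{slow} ones with the following properties.
\begin{enumerate}
\item[(F1)] From a fast position, for every $M$, Max can force a hit at level $M$ within $CM$ steps.
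\item[(F2)] From a fast position, Max can ensure that the play either visits a position $v$ with $(v,\emptyset)\in\cT$, or is infinite with density at least $1/C$.
\item[(S)] From a slow position, for every $M\ge C$, Min can prevent a hit at level $M$ at all times up to $M^{1+\beta}$.
\end{enumerate}
For a game of size $s$ with at most $m$ slots per position, the partition is computable in time $(s2^{m^2})^{O(m)}$.
\end{theorem}

The proof is an induction on the following parameter. A \emph{marking} assigns a set $A(v)\subseteq J(v)$ to each position so that $\varphi(A(v))=A(v')$ for every edge. A game has \emph{depth at most $r$} if it has a marking with $|J(v)\setminus A(v)|<r$ at all nonterminal positions. The empty marking shows that every game has depth at most $m+1$.

At depth $0$ all positions are terminal. The theorem then holds with $v$ fast exactly when $(v,\emptyset)\in\cT$. From now on, let $\cG$ have depth at most $r\ge1$ with marking $A$, and assume the theorem for depth at most $r-1$. We need two auxiliary games.

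\emph{The extended game $\cG^+$.} Its positions are pairs $p=(v,H)$ with $H\subseteq J(v)$, and $p$ is terminal if $v$ is. The slots in $H$ are regarded as already full. An edge $(v,\varphi,b,v')$ leads to $(v',\varphi(H))$, and tokens that would enter $\varphi(H)$ are deleted. Put
\[
J(p)=J(v)\setminus H,\qquad A(p)=A(v)\setminus H.
\]
Then $A$ is a marking of $\cG^+$ and witnesses depth at most $r$. For $h\subseteq J(p)$, write $p+h=(v,H\cup h)$. We will use the following immediate property.

\begin{enumerate}
\item[(P)] A token in a marked slot stays in marked slots until it is deleted. The number $|A(p)|$ never increases along an edge or when $p$ is replaced by $p+h$. It strictly decreases when a token in a marked slot is deleted, and when $h$ meets $A(p)$.
\end{enumerate}

Give $\cG^+$ the target $\{(p,F):p+F\in\cT\}$. Call $p$ \emph{won} if (F1) and (F2) hold from $p$ in $\cG^+$ for some constant. Every $p\in\cT$ is won at time $0$. From $(v,\emptyset)$, the game $\cG^+$ is just $\cG$.

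\emph{The block game $\cB$.} Its positions are triples $(p,h,I)$ with $h\cup A(p)\subseteq I\subseteq J(p)$. The slots, moves and tokens are those of $\cG^+$. Each edge replaces $h$ and $I$ by their images in $\cG^+$. A position is terminal if $p$ is terminal or $I=A(p)$. Thus a play from $(p,h,J(p))$ stops once all of the initial slots have disappeared or entered marked slots.

The sets $I$ form a marking of $\cB$, and $I\supsetneq A(p)$ at nonterminal positions. Hence $\cB$ has depth at most $r-1$.

Let $Y$ and $U$ be sets of positions of $\cG^+$, and let $X$ be a set of pairs $(p,h)$ with $h\subseteq J(p)$. The target $\cT(Y,U,X)$ of $\cB$ contains $((p,h,I),F)$ if at least one of the following holds:
\begin{enumerate}
\item[(T1)] $p\in Y$;
\item[(T2)] $(p,f)\in X$ for some $f\subseteq F$;
\item[(T3)] $p\in U$ and $h\cap A(p)\ne\emptyset$.
\end{enumerate}
Algorithm \ref{alg:game} uses two tests, both relative to the current sets $Y,U,X$.
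\begin{enumerate}
\item[(a)] A position $p\in U$ passes if Max can force $\cG^+$, started at $p$ without tokens, to reach some $p'$ with $p'\in Y$ or $(p',h)\in X$. Here $h$ is the set of occupied slots at that time.
\item[(b)] A pair $(p,h)\in X$ passes if $(p,h,J(p))$ is fast in $\cB$ for the target $\cT(Y,U,X)$.
\end{enumerate}
Test (a) is a finite reachability game on pairs $(p,h)$. Test (b) is a recursive call. Informally, (a) gives Max a first stock of tokens, and (b) lets him either deposit his stock in a marked slot or exchange it for a larger one.

\begin{algorithm}
\caption{Computing the fast positions}\label{alg:game}
\begin{algorithmic}[1]
\State $Y\gets\cT$
\Repeat
\State $U\gets$ the set of nonterminal $p\notin Y$ such that $p+\{i\}\in Y$ for all $i\in A(p)$
\State $X\gets\{(p,h):p+h\in Y\}$
\While{an element of $U$ fails (a) or one of $X$ fails (b)}
\State remove one such element
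\EndWhile
\State $Y\gets Y\cup U$
\Until{$U=\emptyset$}
\State declare $v$ fast if $(v,\emptyset)\in Y$, and slow otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:won}
Every position placed in $Y$ is won.
\end{lemma}
\begin{IEEEproof}
Assume that all positions of $Y$ are won, and consider $U$ and $X$ at the end of the inner loop. Choose $C_0$ large enough to bound the time needed in test (a) and to serve as the constant $C$ for $\cB$. Fix a level $M$.

\emph{Cycles.} A cycle starts in $U$, and Max first applies (a). Unless $Y$ is reached, he obtains a pair $(p,h)\in X$ such that every slot of $h$ holds at least $\mu=1$ tokens created in this cycle.

As long as $\mu<M$, he applies (F1) in $\cB$ from $(p,h,J(p))$ at level $2\mu$, counting only new tokens. Within $2C_0\mu$ steps a hit occurs at some $(p',h',I')$. In case (T1), he has reached $Y$. In case (T2), he continues with $(p',f)$ and $2\mu$ in place of $(p,h)$ and $\mu$. In case (T3), the cycle \emph{closes}. It is then back in $U$, and it has deposited $\mu$ of its own tokens in $A(p')$.

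By summing a geometric series, a cycle that deposits $\mu$ tokens lasts at most $4C_0\mu$ steps. Likewise, every cycle closes, reaches $Y$ or attains $\mu\ge M$ within $4C_0M$ steps.

\emph{Campaigns.} A campaign at level $M$ repeats cycles until one of the following occurs, where only tokens created in the campaign are counted:
\begin{enumerate}
\item[(i)] a position of $Y$ is reached;
\item[(ii)] a cycle closes at $p\in U$, and some slot $i\in A(p)$ holds at least $M$ tokens;
\item[(iii)] a pair $(p,h)\in X$ is obtained with $\mu\ge M$.
\end{enumerate}
At the start of each cycle, the marked slots hold at most $mM$ tokens. By (P), deposited tokens are deleted during at most $m$ cycles. The cycles before the last one therefore deposit at most $(m+1)mM$ tokens in total. Hence a campaign lasts at most $C_1M$ steps, where $C_1=4C_0(m^2+m+1)$.

\emph{Property (F1).} In all three cases the campaign ends at a position $p$ with a set $h$ such that $p+h\in Y$ and every slot of $h$ holds at least $M$ tokens. Indeed, take $h=\emptyset$ in (i) and $h=\{i\}$ in (ii), and recall the initial values of $U$ and $X$. Max now follows his (F1) strategy from $p+h$. Every slot in the image of $h$ in $\cG^+$ continues to hold at least $M$ tokens. Since $\cT$ is closed under enlarging sets, the hit obtained from $p+h$ is a hit in the actual play. The total time is $O(M)$.

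\emph{Property (F2).} Max runs successive campaigns, each at a level $M$ exceeding both the previous level and the elapsed time. If $Y$ is ever reached, he switches permanently to the (F2) strategy available there. After (ii), he starts the next campaign.

After (iii), he follows the (F2) strategy of $\cB$ from $(p,h,J(p))$. Either this produces an infinite play of density at least $1/C_0$, or it reaches the target with $F=\emptyset$. In the latter event, (T1) and (T2) both mean that $Y$ has been reached, because $(p',\emptyset)\in X$ implies $p'\in Y$. Under (T3), the play is in $U$ and $M$ tokens of the campaign lie in a marked slot. Max then starts the next campaign.

It remains to consider a play with infinitely many campaigns. By (P), from some time on no token in a marked slot is deleted. Each later campaign thus creates $M$ tokens that are never deleted. They are created by time $(1+C_1)M$, however long it takes to deposit them. The density is at least $1/(1+C_1)$.
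\end{IEEEproof}

We turn to Min. Consider the last pass of the outer loop, so that $Y$ has its final value. Let $U_j$ and $X_j$ be the sets after $j$ removals, for $0\le j\le\ell$. Then $U_\ell=\emptyset$.

An \emph{episode} is a play of $\cG^+$ that starts without tokens and stays outside $Y$. Let $t$ be its current length, so that it has at most $mt$ tokens. Min may \emph{finish it with tolerance $\eps$} at position $p$ if
\begin{enumerate}
\item[(E1)] $p\notin U_0$; or
\item[(E2)] $t\ge1$ and there is a set $h$ such that $p+h\notin Y$ and at most $\eps t$ tokens lie outside $h$.
\end{enumerate}
Note that (E1) holds at every terminal position.

\begin{lemma}\label{lem:episode}
There is $k\ge1$ such that, for all sufficiently small $\eps$, Min can finish an episode with tolerance $\eps$ within $\eps^{-k}$ steps from every $p\notin Y$.
\end{lemma}
\begin{IEEEproof}
Choose $C$ and $\beta$ that work for all the finitely many recursive calls. Put $k_0=1$ and $k_j=4k_{j-1}/\beta$. We prove the following claim by induction on $j$, for all sufficiently small $\eps$.

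\emph{Claim.} Let an episode be at $p$ at time $t$. Min can finish it with tolerance $\eps$ by time $(t+1)\eps^{-k_j}$ if either
\begin{enumerate}
\item[(I$_j$)] $p\notin U_j$; or
\item[(II$_j$)] $t\ge\eps^{-k_j}$, and there is a set $h$ such that $(p,h)\notin X_j$ and at most $\eps^{k_j}t$ tokens lie outside $h$.
\end{enumerate}

For $j=0$ she finishes at once, by (E1) or (E2). Let $j\ge1$ and put $\eta=\eps^{k_{j-1}}$. Since $k_j\ge k_{j-1}$, only the element removed at step $j$ needs attention.

\emph{Case 1: (I$_j$) holds and $p$ was removed at step $j$.} Then $p$ failed test (a). Hence Min can maintain $p'\notin Y$ and $(p',h)\notin X_{j-1}$ indefinitely, where $h$ is the set of slots occupied by tokens created after time $t$. She does so for
\[
\tau=\lceil m(t+1)/\eta\rceil
\]
steps, finishing by (E1) if a terminal position is reached. Afterwards every token outside $h$ is old, and there are at most $mt\le\eta(t+\tau)$ old tokens. Also $t+\tau\ge1/\eta$. Thus (II$_{j-1}$) holds.

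\emph{Case 2: (II$_j$) holds and $(p,h)$ was removed at step $j$.} Then $(p,h,J(p))$ is slow in $\cB$ for $\cT(Y,U_{j-1},X_{j-1})$. Put
\[
M=\lfloor\eta t/(2m)\rfloor,\qquad \tau=\lceil 2mt/\eta\rceil .
\]
We have $t\ge t^\beta\ge\eta^{-4}$. For small $\eps$ this gives $M\ge C$ and
\[
M^{1+\beta}\ge\Bigl(\frac{\eta t}{4m}\Bigr)^{1+\beta}\ge\frac{t}{16m^2\eta^{2}}\ge \tau .
\]
Min applies (S) at level $M$, counting only new tokens, until $\tau$ steps have passed or $\cB$ stops. Let $(p',h',I')$ be the position reached, at time $t'$. Let $F$ be the set of slots with at least $M$ new tokens. No hit has occurred. By (T1) the episode has stayed outside $Y$, and by (T2) we have $(p',F)\notin X_{j-1}$.

If $p'\notin U_{j-1}$, then (I$_{j-1}$) holds. Otherwise $p'$ is nonterminal, and $h'\cap A(p')=\emptyset$ by (T3). At most $mM\le\eta t/2$ new tokens lie outside $F$. For the old tokens there are two possibilities.
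\begin{itemize}
\item If $\tau$ steps have passed, they number at most $mt\le\eta\tau/2$.
\item If $\cB$ stopped earlier, then $h'\subseteq I'=A(p')$, and so $h'=\emptyset$. All tokens that were in $h$ at time $t$ have been deleted. At most $\eps^{k_j}t\le\eta t/2$ old tokens remain.
\end{itemize}
Either way, at most $\eta t'$ tokens lie outside $F$, and $t'\ge1/\eta$. Thus (II$_{j-1}$) holds.

In both cases the induction hypothesis finishes the episode by time
\[
\frac{t+\tau+1}{\eta}\le\frac{(2m+2)(t+1)}{\eta^2}\le(t+1)\eps^{-k_j}.
\]
This proves the claim. Since $U_\ell=\emptyset$, condition (I$_\ell$) holds at time $0$. Take $k=k_\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:game}]
Lemma \ref{lem:won} gives (F1) and (F2). To prove (S), let $(v,\emptyset)\notin Y$. Min plays successive episodes with tolerance $\eps$, keeping an extended position $p\notin Y$ in memory. After (E2) she replaces $p$ by $p+h$. After (E1) at a nonterminal position, there is $i\in A(p)$ with $p+\{i\}\notin Y$, and she replaces $p$ by $p+\{i\}$. By (P), the latter happens at most $m$ times. Episodes finished by (E2) have positive length, so this defines a strategy.

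Write $p=(v',H)$ for the current extended position. In $\cG$, a token that enters $H$ stays in $H$ until it is deleted. At total time $t$, the number of tokens outside $H$ is therefore at most
\[
\eps t+m(m+1)\eps^{-k}.
\]
The first term covers the episodes finished by (E2). The second covers those finished by (E1) and the current one.

Given a large $M$, choose $\eps$ so that the second term equals $M/3$. Up to time $M/(3\eps)$, every slot with at least $M$ tokens then belongs to $H$. Since $(v',H)\notin Y$ and $\cT\subseteq Y$, there is no hit. As $M/(3\eps)=\Theta(M^{1+1/k})$, property (S) holds with exponent $1/(2k)$ and a sufficiently large constant.

Finally, for a game of size $s$, Algorithm \ref{alg:game} makes $(s2^m)^{O(1)}$ recursive calls and does a comparable amount of other work. The block game has size $s2^{O(m)}$. The recursion has at most $m+1$ levels, so all games encountered have size $s2^{O(m^2)}$. The total time is $(s2^{m^2})^{O(m)}$.
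\end{IEEEproof}

\subsection{Solving the vanishing interference problem}

A check may lead to estimates from which cheap operation is impossible, and cheap operation may lead to estimates from which no check can be completed. Algorithm \ref{alg:vip} removes both kinds.

\begin{algorithm}
\caption{Deciding VIP}\label{alg:vip}
\begin{algorithmic}[1]
\State $W\gets$ the set of all estimates
\Repeat
\If{some $x\in W$ does not pass in $W$}
\State remove one such $x$
\ElsIf{$v(x)$ is fast in $\cG_W$ for some $x\in W$}
\State remove one such $x$
\EndIf
\Until{$W$ is unchanged}
\State answer yes if and only if $x_0\in W$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $G$ be a finite system satisfying A1--A3, and let $c\ge0$. Exactly one of the following holds.
\begin{enumerate}
\item There is $\eps_0>0$ such that every valid supervisor, if any exists, has interference at least $\eps_0$.
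\item There is $d\ge1$ such that, for every $\eps\in(0,1/2]$, some valid supervisor has interference at most $\eps$, delay at most $\eps^{-d}$ and at most $\eps^{-d}$ states.
\end{enumerate}
Algorithm \ref{alg:vip} answers yes exactly in case 2), and VIP is EXPTIME-complete. In case 2), for fixed $G$ and $c$, the supervisors can be constructed in time polynomial in $1/\eps$. In that case there is also a valid supervisor with interference exactly $0$, whose memory and delay may be unbounded.
\end{theorem}
\begin{IEEEproof}
The two cases exclude each other.

\emph{Suppose that the answer is no.} Choose $C$ that works in Theorem \ref{th:game} for all games built by the algorithm, and put $\eps_0=c_{\min}/(Cn^2)$. Assume that $S$ is valid and $\rho(S)<\eps_0$. Since $x_0$ is removed, there is a first removal of an estimate $x$ that is reached under $S$. Just before it, $W$ contains all estimates reached under $S$. By Lemma \ref{lem:check}, $x$ passes in $W$, so it is removed because $v(x)$ is fast. The target of $\cG_W$ contains no pair $(v,\emptyset)$. Hence (F2) and Proposition \ref{pr:max} give $\rho(S)\ge\eps_0$, a contradiction. Thus case 1) holds.

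\emph{Suppose that the answer is yes.} Every $x$ in the final set $W$ passes in $W$, and every $v(x)$ is slow. Given $\eps$, try $M=1,2,\ldots$ with
\[
T=\lceil n\,c_{\max}(mM+D_0)/\eps\rceil
\]
until Min can prevent a hit at level $M$ for $T$ steps from every $v(x)$. By (S), this happens for some $M=O(\eps^{-1/\beta})$.

The supervisor alternates between $T$ periods of the strategy from Proposition \ref{pr:min} and one check. Both keep the estimate in $W$. On a fault-free run, each such pair of phases contains at least $T$ events and costs at most $n\,c_{\max}(mM+D_0)$. The interference is therefore at most $\eps$. A fault is isolated by the end of the first check that starts after it, so the delay is at most $n(T+2D_0)$. The delay, the number of states and the construction time are all polynomial in $1/\eps$. Thus case 2) holds.

For interference $0$, use level $M_j=\lceil C\rceil+j$ and length $\lfloor M_j^{1+\beta}\rfloor$ in the $j$th pair of phases. Checks still occur infinitely often, so the supervisor is valid. The first $j+1$ pairs cost $O(j^2)$, while the first $j$ contain $\Omega(j^{2+\beta})$ events. The average cost tends to $0$.

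\emph{Complexity.} The algorithm makes at most $2^n$ removals. Each game $\cG_W$ has exponential size and $m=2n$. By Theorem \ref{th:game}, the total time is exponential.

For hardness we use the following result of \cite{Haar17}. Consider live systems without unobservable cycles, with one fault type, in which some observable events can be disabled. It is EXPTIME-hard to decide whether a controller can keep such a system live so that no faulty run has the same infinite observation as a fault-free run. By K\"onig's lemma, these controllers are exactly the valid supervisors. Nondeterministic transitions can be resolved by fresh unobservable uncontrollable events. With $\Sigma_{en}=\emptyset$ and $c=0$, their problem is thus an instance of VIP.
\end{IEEEproof}

\section{Applications and lower bounds}\label{sec:app}

\subsection{The degree of the delay}

Periodic testing suggests a delay of order $1/\eps$, as in Example 1. With hidden costs, higher powers are unavoidable.

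\begin{proposition}\label{pr:degree}
Let $p_1,\ldots,p_\nu$ be pairwise coprime positive integers with product $d$. There is a system with $O(p_1+\cdots+p_\nu)$ states, one fault type and costs in $\{0,1\}$ with the following property. For $0<\eps\le1$, the least delay $D(\eps)$ of a valid supervisor with interference at most $\eps$ satisfies
\[
(8\eps)^{-d}\le D(\eps)\le\lceil2/\eps\rceil^d+2 .
\]
\end{proposition}
\begin{IEEEproof}
The system first chooses an index $i$ unobservably. It keeps a counter $j$ modulo $p_i$, initially $0$. It then performs \emph{attempts}, each with five stages.
\begin{enumerate}
\item An unobservable event selects a mode $\theta\in\{0,1,f\}$. Selecting $f$ is the fault.
\item A clock ticks.
\item Any number of events $w$ and $g$ occur. Event $w$ changes nothing. Event $g$ is defined only if $j=p_i-1$. It turns mode $1$ into mode $0$ and preserves the other modes.
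\item A test $e$ occurs.
\item A report $o_\theta$ reveals the current mode. Report $o_0$ resets $j$, report $o_1$ increments $j$, and $o_f$ repeats forever.
\end{enumerate}
All events in stages 2--5 are observable. The events $w,g,e$ are forcible, and no event is controllable. Event $e$ costs $1$, and $w$ costs $1$ in mode $1$. All other costs are $0$.

The \emph{size} of an attempt is its number of events in stages 3 and 4. An attempt of size $s$ has $s+3\le4s$ events. Cut the sequence of attempts into \emph{groups} after each $o_0$, and number the attempts of a group by $a=1,2,\ldots$

For the upper bound, put $\lambda=\lceil2/\eps\rceil$. The supervisor forces attempt $a$ to have size $\lambda^a$. It uses only $w$ in stage 3, except that attempt $d$ begins with $g$. This is admissible because $d-1\equiv p_i-1\pmod{p_i}$ for every $i$. A fault-free group ends at some $a\le d$. It costs $1+\lambda+\cdots+\lambda^{a-1}\le2\lambda^{a-1}$ and has at least $\lambda^a$ events. Hence the interference is at most $\eps$, and the delay is at most $\lambda^d+2$.

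For the lower bound, let $S$ be valid with delay at most $D$, and put $\lambda=D^{1/d}$. We construct the observation of a fault-free run. In stage 3, choose $w$ whenever nothing is forced. Then $g$ occurs only when forced, so all indices $i$ remain possible. By admissibility, $g$ cannot occur in an attempt $a<d$. A fault in stage 1 would be invisible until the report, so every attempt ends and has size $s_a\le D$.

Choose report $o_1$ if $s_a>\lambda^a$, and $o_0$ otherwise. The first choice implies $a<d$, so no $g$ has occurred and $o_1$ is possible. A group ending at attempt $a$ costs
\[
B=1+s_1+\cdots+s_{a-1}\ge\lambda^{a-1}.
\]
It has at most $4(B+\lambda^a)\le8\lambda B$ events. Hence $\rho(S)\ge1/(8\lambda)$, which gives the lower bound.
\end{IEEEproof}

Taking $\nu=1$ gives every positive integer degree. Taking the first $\nu$ primes gives degree at least $2^\nu$ with a number of states polynomial in $\nu$.

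\subsection{Mean-payoff games with partial observation}

Such a game \cite{Degorre10,Hunter18} has finitely many states, partitioned into observation classes, and a total transition relation labeled by actions and integer weights. In each round Eve chooses an action, her opponent chooses a transition with that label, and Eve sees the class of the new state. The \emph{zero-threshold problem} asks whether she can ensure that every resulting path has a limit inferior of average weights at least $0$. It is undecidable in general \cite[Theorem 1]{Hunter18}.

\begin{corollary}\label{cor:mpg}
For games with nonpositive weights, the zero-threshold problem is decidable in exponential time.
\end{corollary}
\begin{IEEEproof}
Build a system without faults or controllable events in which a round has three events. The first is an observable forcible action. The second is an unobservable event that selects the transition, and its cost is the negated weight. The third reports the observation class. A supervisor gains nothing by leaving the action unforced, since forcing an arbitrary action only removes runs. Hence Eve wins exactly when some valid supervisor has interference $0$. Theorem \ref{th:main} decides this.
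\end{IEEEproof}

The same encoding transfers a known undecidability result to every positive interference level.

\begin{proposition}
Fix a rational $r>0$. It is undecidable whether, for given $G$ and $c$, some finite-state valid supervisor has interference less than $r$.
\end{proposition}
\begin{IEEEproof}
By \cite[Theorem 2]{Daviaud17}, it is undecidable whether every nonempty word labels a path of nonnegative weight in a given automaton with weights in $\{-1,0,1\}$, all of whose states are initial and final. Add a sink, entered from every state and from itself on every letter with weight $-1$. Add a start state from which every letter leads to every original state with weight $0$. Use the encoding of Corollary \ref{cor:mpg} with one observation class, but let a transition of weight $\omega$ cost $3r(\omega+1)$.

Suppose that a nonempty word $u$ labels no nonnegative path in the original automaton. The supervisor forces one arbitrary letter and then repeats $u$. On every path, all copies of $u$ but at most one have weight at most $-1$. The interference is at most $r(1-1/|u|)$.

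Suppose instead that every nonempty word labels a nonnegative path. A finite-state supervisor allows some ultimately periodic sequence of letters. The product of the automaton with this sequence has arbitrarily long nonnegative paths from its start, and hence a reachable nonnegative cycle. The interference is therefore at least $r$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

We have replaced the requirement that an isolation supervisor never disturb normal operation by the requirement that it disturb it arbitrarily little. For finite systems satisfying A1--A3, with nonnegative and possibly hidden costs, deciding this requirement is EXPTIME-complete. When it can be met, delay and memory polynomial in the inverse of the interference suffice.

The proof does not identify the best degree for a given system. In the one-player setting of \cite{Colcombet14}, the corresponding exponent is rational and computable. Whether the same is true for token games, and hence for the isolation delay, remains open.

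\end{document}
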